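\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\def\bD{{\boldsymbol D}}
\def\ii{{\mathrm i}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}

\title{\bf Difference-in-Differences under Slowly Decaying Dependence on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal inference from a single network requires dependence to fade with distance, and the required speed determines where the theory can be used. This paper studies the difference-in-differences estimators of direct and outward spillover effects of Sato and Sugasawa (2026), under their strong mixing assumption. Let $V(s)$ be the largest size of a ball of radius $s$, and let the mixing coefficient be of order $V(s)^{-\gamma}$. Their asymptotic normality theorem needs bounded outcomes and $\gamma>3$, and the classical theory on lattices needs $\gamma>1$. We prove that $\gamma>1/2$ suffices on every network of bounded degree. With only $p>2$ moments, $\gamma>p/(2p-2)$ suffices. The result allows estimated working models, and network HAC intervals remain valid even when the variance of the $\sqrt n$-scaled estimator diverges. For every $p$, the conclusion fails at the critical exponent, whatever estimator is used. Below that exponent we obtain the minimax rate on lattices.
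\end{abstract}

\section{Introduction}

Policies applied to some units of a network often affect the other units as well. Difference-in-differences (DID) methods for this situation must define effects that account for the spillover, and they must measure uncertainty from one dependent sample. \citet{SS} address the first task without an exposure mapping. They identify an average direct treatment effect on the treated (ADTT) and an average indirect treatment effect on the treated (AITT), and they establish asymptotic normality of inverse probability weighted (IPW) and doubly robust (DR) estimators. For the second task they use the limit theory of \citet{KMS}, as do \citet{JLH} and \citet{SX}.

That theory demands rapid decay. Suppose that a ball of radius $s$ contains about $V(s)$ units, and that the strong mixing coefficient at distance $s$ is $V(s)^{-\gamma}$. The condition of \citet{SS} then requires $\gamma>3$, although their outcomes are bounded. The primitive condition of \citet{KMS} requires $p>4$ moments and an exponent above $\max\{3p/(p-1),p/(p-4)\}$. Balls in social networks often grow exponentially, so these conditions can fail even when dependence decays exponentially.

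More is known on lattices. The theorems of \citet{Bolt} and \citet{JP} need $\gamma>p/(p-2)$, which makes the covariances summable. Those theorems let the mixing coefficient grow with the sizes of the two sets, whereas the assumption of \citet{SS} is uniform in the sizes. Under the uniform assumption, strictly stationary lattice fields need no rate at all \citep{B92,B93}. Nonstationary lattice fields need none if a maximal correlation is also bounded below one \citep{BT}. These results do not cover heterogeneous units on a general network under strong mixing alone.

This paper determines the exponent for that setting. We replace the three weak dependence conditions of \citet[Assumptions 8--10]{SS} by a restriction on the bandwidth and the single condition
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{s\ge0}\alpha(s)^{1-1/p}\Big\{\sqrt{V(s)}-\sqrt{V(s-1)}\Big\}<\infty ,
\end{equation}
where $\alpha(s)$ is the mixing coefficient and $p\in(2,\infty]$ is the number of moments. For power decay this reads $\gamma>p/(2p-2)$, which is $\gamma>1/2$ for bounded outcomes. Under (\ref{eq:Lambda}) the estimators are $\sqrt n$-consistent and asymptotically normal on every network of bounded degree, and heteroskedasticity and autocorrelation consistent (HAC) standard errors are valid. At the critical exponent, no estimator has a centered normal limit throughout the model.

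The critical exponent is below one for every $p>2$. The covariances therefore need not be summable, and arguments based on the variance cannot reach it. We compare a sparse random sample of units with the set of units far from that sample. The two sets are nearly independent, and each estimates the same network total. This gives a first-moment inequality and then a differential equation for the characteristic function. Random splitting of the index set goes back to \citet{B92}, our tail recursion follows the pattern of \citet{HJ}, and the differential equation is Stein's, as used by \citet{Bolt}. To our knowledge, the inequality and the resulting threshold under strong mixing are new.

Section 2 recalls the estimands, and Section 3 describes the estimators. Section 4 states the results. Section 5 works out a network autoregression, and Section 6 discusses limitations. The proofs are collected in the Supplementary Material.

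\section{Identification}

The material of this section is due to \citet{SS}. We write it in a notation that covers both effects at once.

\subsection{Setup and potential outcomes}

The units $i\in I_n=\{1,\dots,n\}$ lie on an undirected network with adjacency matrix $A$ and path distance $l_A$. Put $B(i;s)=\{j:l_A(i,j)\le s\}$. The network and the unit attributes are nonrandom, and all laws may change with $n$. Unit $j$ has a binary treatment $D_j$, outcomes $Y_{1j}$ and $Y_{2j}$, and a set $N_j$ of $L$ neighbors. Write $N_j^+=N_j\cup\{j\}$ and $\Delta Y_j=Y_{2j}-Y_{1j}$.

The second-period potential outcome $y_{2j}(\cdot)$ is a function of the treatments in $N_j^+$, and $Y_{2j}$ is its value at the realized treatments. Let $\bD_{ij}=(D_k:k\in N_j^+\setminus\{i\})$. Let $y_{2j}^{i,d}$ be the outcome of $j$ when $D_i$ is set to $d$ and $\bD_{ij}$ keeps its realized value.

\subsection{Causal estimands}

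\begin{df}
With $\tau_{ij}=E[y_{2j}^{i,1}-y_{2j}^{i,0}\mid D_i=1]$, the ADTT and the AITT are
$$
\tau_{\rm dir}=\frac1n\sum_{i}\tau_{ii},\qquad
\tau_{\rm ind}=\frac1{nL}\sum_i\sum_{j\in N_i}\tau_{ij}.
$$
\end{df}

Every statement below applies to both, and $\tau$ denotes either one.

\subsection{Identification results}

\begin{as}[Conditional parallel trends]\label{as:trend}
Treatment does not affect $Y_{1j}$. For $j\in N_i^+$, the mean $E[y_{2j}^{i,0}-Y_{1j}\mid D_i,\bD_{ij}]$ does not depend on $D_i$.
\end{as}

\begin{as}[Overlap]
The scores $e_{ij}=P(D_i=1\mid\bD_{ij})$, $j\in N_i^+$, lie in a fixed compact subinterval of $(0,1)$.
\end{as}

Let $\pi_i=P(D_i=1)$ and $\mu_{d,ij}=E[\Delta Y_j\mid D_i=d,\bD_{ij}]$. For a working probability $\tilde\pi_i$ and working functions $\tilde e_{ij},\tilde\mu_{ij}$ of $\bD_{ij}$, define
$$
\phi_{ij}=\frac{D_i-\tilde e_{ij}}{\tilde\pi_i(1-\tilde e_{ij})}(\Delta Y_j-\tilde\mu_{ij}).
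$$
Averaging over the two values of $D_i$ gives
$$
\tilde\pi_iE[\phi_{ij}\mid\bD_{ij}]=e_{ij}(\mu_{1,ij}-\mu_{0,ij})+\frac{e_{ij}-\tilde e_{ij}}{1-\tilde e_{ij}}(\mu_{0,ij}-\tilde\mu_{ij}).
$$
By Assumption \ref{as:trend}, the first term has mean $\pi_i\tau_{ij}$. Hence $E\phi_{ij}=\tau_{ij}$ whenever
\begin{equation}\label{eq:spec}
\tilde\pi_i=\pi_i,\quad\text{and either}\quad \tilde e_{ij}=e_{ij}\quad\text{or}\quad\tilde\mu_{ij}=\mu_{0,ij}.
\end{equation}

\section{Estimation and Inference}

\subsection{Inverse probability weighted and doubly robust estimators}

Let $\phi_i=\phi_{ii}$ for the ADTT and $\phi_i=L^{-1}\sum_{j\in N_i}\phi_{ij}$ for the AITT. The working functions depend on a parameter $\beta$ of fixed dimension. Its estimator $\widehat\beta$ solves $\sum_ig_i(\beta)=0$, where $g_i$ may stack logistic scores and least squares equations. The effect is estimated by
$$
\widehat\tau=\frac1n\sum_i\phi_i(\widehat\beta).
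$$
The choice $\tilde\mu=0$ gives the IPW estimator of \citet{SS}. Their DR estimator is the choice $\tilde\mu=(1-\tilde e)\tilde\mu_1+\tilde e\tilde\mu_0$, where $\tilde\mu_d$ is a model for $\mu_d$. The choice $\tilde\mu=\tilde\mu_0$ is the form used by \citet{SZ}. It satisfies (\ref{eq:spec}) under a wrong $\tilde e$, provided $\tilde\pi$ and $\tilde\mu_0$ are correct.

\subsection{Variance estimation}

Let $\beta_n$ be the population value of $\widehat\beta$, and put $J_n=n^{-1}\sum_iE\nabla g_i(\beta_n)$ and $\Gamma_n=n^{-1}\sum_iE\nabla\phi_i(\beta_n)$. The influence term that accounts for estimating $\beta$ is
$$
\xi_i=\phi_i(\beta_n)-\Gamma_nJ_n^{-1}g_i(\beta_n).
$$
If the working functions are known, then $\xi_i=\phi_i$. Let $\widehat\xi_i$ be the sample analogue evaluated at $\widehat\beta$, and let $\widehat u$ be the vector with entries $\widehat\xi_i-n^{-1}\sum_k\widehat\xi_k$.

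Take a kernel $\omega$ of bounded variation on $[0,\infty)$ that is continuous at zero, equals one there, and vanishes on $(1,\infty)$. For an integer bandwidth $b_n$, put $\Omega_{ij}=\omega(l_A(i,j)/b_n)$ and
$$
\widehat\sigma_n^2=n^{-1}\widehat u^\top\Omega\widehat u,\qquad
\widehat\sigma_{n,+}^2=n^{-1}\widehat u^\top\Omega^+\widehat u .
$$
The first is the network HAC estimator. In the second, $\Omega^+$ is $\Omega$ with its negative eigenvalues set to zero, a modification due to \citet{GD}.

\section{Asymptotic Properties}

\subsection{Dependence on networks}

Let $x_i=(Y_{1i},D_i,\epsilon_i)$, where $\epsilon_i$ is unobserved, and let $x_H=(x_i)_{i\in H}$. Define
$$
V_n(s)=\max_i|B(i;s)|,\qquad V(s)=\sup_nV_n(s),\qquad V_n(-1)=V(-1)=0.
$$
Since $l_A$ is a path distance, $V(s+s')\le V(s)V(s')$ for $s,s'\ge0$.

\begin{df}
Let $\alpha(s)$ be nonincreasing, with $\alpha(s)=1$ for $s\le0$ and $\alpha(s)\to0$ as $s\to\infty$. The array $\{x_i\}$ is strongly mixing with coefficient $\alpha$ if
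$$
|P(\mathcal E\cap\mathcal E')-P(\mathcal E)P(\mathcal E')|\le\alpha(s)
$$
for all $n$, all sets with $l_A(H,H')\ge s$, and all $\mathcal E\in\sigma(x_H)$ and $\mathcal E'\in\sigma(x_{H'})$.
\end{df}

This is Assumption 7 of \citet{SS}, with their bounded factor $\psi$ absorbed into $\alpha$. It is also the strong mixing coefficient of \citet[Section 2.4.1]{KMS}.

\subsection{Assumptions}

\begin{as}[Local interference]\label{as:local}
The degrees are bounded uniformly in $n$, and $N_j\subset B(j;K)$ for a fixed $K$. The function $y_{2j}(\cdot)$ is determined by $(Y_{1j},\epsilon_j)$.
\end{as}

\begin{as}[$\alpha$-mixing]\label{as:mix}
The array $\{x_i\}$ is strongly mixing with coefficient $\alpha$.
\end{as}

\begin{as}[Moments and working models]\label{as:model}
Fix $p\in(2,\infty]$. If the working functions are known, they satisfy (\ref{eq:spec}), and $\|\phi_i\|_p$ is uniformly bounded. If they are estimated, $\beta$ ranges over a compact convex set and the following hold.
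\begin{itemize}
\item[(i)] The terms $\phi_i(\beta)$ and $g_i(\beta)$ are functions of $x_{B(i;2K)}$ and are twice continuously differentiable in $\beta$. The suprema over $\beta$ of their norms, and of the norms of their first two derivatives, are uniformly bounded in $L^p$.
\item[(ii)] We have $\sum_iEg_i(\beta_n)=0$, condition (\ref{eq:spec}) holds at $\beta_n$, and $J_n^{-1}$ is bounded.
\item[(iii)] For each $c>0$, $\liminf_n\inf_{|\beta-\beta_n|\ge c}|n^{-1}\sum_iEg_i(\beta)|>0$. The solution $\widehat\beta$ exists with probability tending to one.
\end{itemize}
\end{as}

Assumption \ref{as:local} contains the locality and the bound on neighborhood sizes that \citet{SS} use to prove their Lemma 1. It makes $\phi_i$ a function of $x_{B(i;2K)}$. Their bounded outcomes correspond to $p=\infty$. Condition (i) holds for logistic and linear working models when the attributes and $\|\Delta Y_j\|_p$ are bounded.

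Let $\Lambda_n$ be the sum (\ref{eq:Lambda}) with $V_n$ in place of $V$. Put $\rho(u)=\min\{s\ge0:\alpha(s+1)\le u\}$ for $0<u<1$. Since $\rho(u)\ge s$ exactly when $\alpha(s)>u$,
\begin{equation}\label{eq:integral}
\Lambda_n=(1-1/p)\int_0^1u^{-1/p}\sqrt{V_n(\rho(u))}\,du ,
\end{equation}
and likewise for $\Lambda$. Thus $\Lambda_n\le\Lambda$. Since $V_n\le\min(V,n)$, dominated convergence gives $\Lambda_n=o(\sqrt n)$. The classical condition for time series \citep{DMR} corresponds to square integrability of the integrand in (\ref{eq:integral}). We need only its integrability.

For comparison, suppose that all balls of radius $s$ have size of order $\min\{V(s),n\}$, and that the sum has variance of order $n$. The first part of Assumption 9 of \citet{SS} forces their radius $r_n$ to satisfy $V(r_n)=o(\sqrt n)$, through the term with $k=s=1$. The second part forces $n^{3/2}\alpha(r_n)\to0$. When $\alpha=V^{-\gamma}$, these are compatible only if $\gamma>3$.

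\subsection{Main theorems}

The theorems rest on the following inequality. A prime on a random variable denotes the same quantity computed from an independent copy of $(x_i)_{i\in I_n}$.

\begin{lem}[First-moment inequality]\label{lem:moment}
Suppose that the degrees are bounded and Assumption \ref{as:mix} holds. Let $(\zeta_a)_{a\in\mathcal A}$ be a finite family, where $\zeta_a$ is a function of $x_{H_a}$. Suppose that $1\le|H_a|\le\kappa_1$ and that each unit belongs to at most $\kappa_2$ of the sets $H_a$. Put
$$
S=(|\mathcal A|\kappa_1\kappa_2)^{-1/2}\sum_a(\zeta_a-E\zeta_a).
$$
\begin{itemize}
\item[(a)] If $\max_a\|\zeta_a\|_p\le1$, then $E|S|\le C\Lambda_n$ for an absolute constant $C$.
\item[(b)] If $\Lambda<\infty$, the variables $S$ arising from all $n$ and all families as in (a) are uniformly integrable.
\item[(c)] The variables $S-S'$ arising from all $n$ and all families with $\max_a\|\zeta_a\|_2\le1$ are tight.
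\end{itemize}
\end{lem}

\begin{thm}[Rate of convergence]\label{thm:rate}
Under Assumptions \ref{as:trend}--\ref{as:model} with known working functions,
$$
E|\widehat\tau-\tau|\le C\Lambda_n/\sqrt n\to0 .
$$
If $\alpha(s)=O(V(s)^{-\gamma})$, the bound is $O(n^{-\min\{1/2,\,\gamma(1-1/p)\}})$, with an extra factor $\log n$ when $\gamma(1-1/p)=1/2$.
\end{thm}

The next two theorems are the main results. Following \citet{DDP}, we measure scale by the first absolute moment. With $Z$ standard normal, put
$$
W_n=n^{-1/2}\sum_i(\xi_i-E\xi_i),\qquad \sigma_n=E|W_n|/E|Z| .
$$

\begin{thm}[Asymptotic normality]\label{thm:clt}
Suppose that Assumptions \ref{as:trend}--\ref{as:model} hold and $\Lambda<\infty$. Then $\sigma_n$ is bounded, and for every real $t$,
$$
E\exp\{\ii t\sqrt n(\widehat\tau-\tau)\}-\exp(-\sigma_n^2t^2/2)\to0 .
$$
In particular, $\sqrt n(\widehat\tau-\tau)/\sigma_n\to N(0,1)$ in distribution if $\liminf_n\sigma_n>0$. If in addition $\sum_s\alpha(s)^{1-2/p}\{V(s)-V(s-1)\}<\infty$, then $\sigma_n^2-\Var(W_n)\to0$.
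\end{thm}

\begin{thm}[Variance estimation]\label{thm:hac}
Suppose that Assumptions \ref{as:trend}--\ref{as:model} hold and $\Lambda<\infty$. Let $b_n\to\infty$ with $V(b_n)=o(n^{1/2-1/p})$. Put $\delta=(E\xi_i-\tau)_{i\in I_n}$ and $\mathcal H_n=n^{-1}\delta^\top\Omega\delta$.
\begin{itemize}
\item[(a)] We have $\widehat\sigma_n^2=\sigma_n^2+\mathcal H_n+o_p(1)$.
\item[(b)] If $V(b_n)^2\log n=o(n)$, which is automatic for finite $p$, then $\widehat\sigma_{n,+}^2\ge\sigma_n^2+o_p(1)$.
\end{itemize}
\end{thm}

Suppose that $\liminf_n\sigma_n>0$. The Wald interval based on $\widehat\sigma_n$ then has asymptotically exact coverage if $\mathcal H_n\to0$, for instance if the $\xi_i$ share a common mean. The interval based on $\widehat\sigma_{n,+}$ has asymptotically at least nominal coverage under any heterogeneity. The term $\mathcal H_n$ is the familiar effect of unequal means \citep{Leung,Yap}. It does not appear in Theorem 5 of \citet{SS}, but it cannot be omitted in general.

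For known working functions, normality alone needs less than (\ref{eq:Lambda}) if the center is allowed to differ from $\tau$.

\begin{thm}[Normality around the median]\label{thm:median}
Suppose that Assumptions \ref{as:trend}--\ref{as:model} hold with known working functions, and let $\nu_n$ be a median of $\widehat\tau$. Then $\sqrt n(\widehat\tau-\nu_n)$ is tight. If
\begin{equation}\label{eq:liminf}
\liminf_{s\to\infty}\alpha(s)\sqrt{V(s)}=0,
\end{equation}
then each of its limit laws is a centered normal law, possibly degenerate.
\end{thm}

The last theorem gives converses. Its networks are connected and $L$-regular, and $N_i$ is the set of units adjacent to $i$. Its laws satisfy Assumptions \ref{as:trend}--\ref{as:model}, and the treatments are known to be independent fair coins. We call such a network Ramanujan if $L\ge3$ and every eigenvalue of $A$ other than $L$ has modulus at most $2\sqrt{L-1}$. \citet{LPS} construct such networks with girth tending to infinity, for example with $L=6$.

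\begin{thm}[Sharpness]\label{thm:sharp}
Fix $p\in(2,\infty]$ and a positive coefficient $\alpha$.
\begin{itemize}
\item[(a)] Let $a_n$ be the value of $\alpha$ at the diameter of the network. There are two sequences of laws, $P_{0n}$ and $P_{1n}$, such that every estimator $T_n$ satisfies
$$
\max_{k=0,1}P_{kn}\big(|T_n-\tau(P_{kn})|\ge a_n^{1-1/p}/2\big)\ge(1-a_n)/2 .
$$
Unless $\sqrt n\,a_n^{1-1/p}\to0$, no estimator makes $\sqrt n(T_n-\tau)$ tight, with only centered normal limit laws, under both sequences.
\item[(b)] Suppose that the networks are Ramanujan and (\ref{eq:liminf}) fails. Then there is a sequence of laws with bounded outcomes under which the IPW estimator, multiplied by $\sqrt n$, has no normal limit law for any nonrandom centering.
\end{itemize}
\end{thm}

On the $d$-dimensional lattice torus with $\alpha=V^{-\gamma}$, we have $a_n\asymp n^{-\gamma}$. Centered normal limits at rate $\sqrt n$ are therefore available throughout the model if and only if $\gamma>p/(2p-2)$. For $\gamma<p/(2p-2)$, Theorems \ref{thm:rate} and \ref{thm:sharp}(a) show that the minimax absolute error has order $n^{-\gamma(1-1/p)}$. On Ramanujan networks, (\ref{eq:liminf}) is necessary and sufficient for normality around the median throughout the model.

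Under $P_{1n}$, the IPW estimator has $\Var(W_n)\ge na_n^{1-2/p}(1-a_n)$. On the torus this diverges whenever $\gamma<p/(p-2)$. Hence, for $p/(2p-2)<\gamma<p/(p-2)$, normalization by the standard deviation can fail while the Wald interval remains valid.

\section{Example: A Network Autoregression}

Consider Ramanujan networks with girth tending to infinity, and the latent factor
$$
U=(\varrho/L)AU+\upsilon,\qquad \upsilon\sim N(0,I),\qquad 0<\varrho<1 .
$$
If each $x_i$ is generated from $U_i$ and independent unit-level noise, the mixing coefficient of $\{x_i\}$ is at most that of $\{U_i\}$. Define $r>1$ by $r+1/r=L/(\varrho\sqrt{L-1})$. Section S4 shows that the smallest mixing coefficient of $\{U_i\}$ is
\begin{equation}\label{eq:sar}
\alpha(s)=V(s)^{-\gamma+o(1)},\qquad \gamma=\frac{\log r}{\log(L-1)} .
\end{equation}
This exponent exceeds $1/2$ for every $\varrho<1$ and tends to $1/2$ as $\varrho\uparrow1$.

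For $L=6$, the requirement $\gamma>3$ restricts $\varrho$ to values below about $0.021$, and $\gamma>1$ restricts it to values below about $0.516$. When the outcomes have moments of all orders, condition (\ref{eq:Lambda}) covers every $\varrho\in(0,1)$.

\section{Concluding Remarks}

For bounded outcomes, the ADTT and the AITT admit standard inference once dependence decays somewhat faster than the inverse square root of the ball size. The exponent is sharp, both in this case and under $p$ moments.

A logarithmic gap remains for centering at $\tau$. On the torus, we show that (\ref{eq:Lambda}) is sufficient and that $\alpha(s)^{1-1/p}\sqrt{V(s)}\to0$ is necessary, and we do not settle the cases in between. Our proofs use the uniformity of the mixing coefficient in the sizes of the sets. We make no claim for general $\psi$-dependence or for unbounded degrees, both of which \citet{KMS} allow. Nonparametric estimation of the working functions is also left open.

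\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

The constant $C$ may change from line to line and does not depend on $n$. For functions of $x_H$ and $x_{H'}$ with $l_A(H,H')\ge s$, we use three standard covariance bounds:
\begin{itemize}
\item $\alpha(s)$, if both take values in $[0,1]$;
\item $16\alpha(s)$, if both are complex with modulus at most one;
\item $C\alpha(s)^{1-2/p}$, if both have $L^p$ norm at most one.
\end{itemize}
The first bound and the law of total covariance show that the doubled array $\{(x_i,x_i')\}$ has mixing coefficient at most $2\alpha$.

\section{Proof of Lemma \ref{lem:moment}}

\subsection{Random thinning}

Let a finite set $\mathcal A$ carry a symmetric and reflexive relation. Let $B_a$ be the set of indices related to $a$, and suppose that $|B_a|\le m$. For $\lambda>0$, take Poisson variables $\eta_a$ with mean $\lambda$ and $\bar\eta_a$ with mean $\lambda(m-|B_a|)$, independent of each other and of the data. Put
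$$
R_a=\mathbf 1\Big\{\bar\eta_a+\sum_{b\in B_a}\eta_b=0\Big\}.
$$
No index with $\eta_a>0$ is related to an index with $R_b=1$. Every $R_a$ has mean $q=e^{-\lambda m}$. For $a\ne b$,
$$
0\le\Cov(R_a,R_b)=q^2\big(e^{\lambda|B_a\cap B_b|}-1\big)\le q\lambda|B_a\cap B_b| .
$$
Since $\sum_b|B_a\cap B_b|\le m^2$, bounding the covariance matrix by its largest row sum gives
\begin{equation}\label{eq:thin}
\Var\Big(\sum_ac_aR_a\Big)\le q(1+\lambda m^2)\sum_ac_a^2
\end{equation}
for all nonrandom real $c_a$.

\subsection{A tail recursion}

The argument below works for every $p\in[2,\infty]$. Let $\max_a\|\zeta_a\|_p\le1$, and put $\tilde\zeta_a=(\zeta_a-\zeta_a')/2$ and $N=(|\mathcal A|\kappa_1\kappa_2)^{1/2}$. For $t\ge0$, define
$$
G(t)=\sup_{c\in[-1,1]^{\mathcal A}}P\Big(\sum_ac_a\tilde\zeta_a>tN\Big).
$$
These sums are symmetric, so $G\le1/2$. They are dominated by $\sum_a|\tilde\zeta_a|$, so $G$ is integrable.

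Fix $c$ and $u\in(0,1)$. Put $s=\rho(u)$ and $w=w(u)=u^{-1/p}\sqrt{V_n(s)}$. Relate $a$ and $b$ when $l_A(H_a,H_b)\le s$, and apply the thinning with $m=\kappa_1\kappa_2V_n(s)$ and $\lambda=1/m$. Then $q=1/e$. Define
$$
S_0=\frac1N\sum_ac_a\tilde\zeta_a,\qquad
S_1=\frac mN\sum_a\eta_ac_a\tilde\zeta_a,\qquad
S_2=\frac eN\sum_aR_ac_a\tilde\zeta_a .
$$
Given the thinning, $S_1$ and $S_2$ depend on sets of units at distance at least $s+1$. Since $\alpha(s+1)\le u$ and $e<3$,
\begin{equation}\label{eq:joint}
P(S_1>t,\ S_2>y)\le P(S_1>t)\,G(y/3)+2u\qquad(t,y\ge0).
\end{equation}

Let $T^2=|\mathcal A|^{-1}\sum_a\tilde\zeta_a^2$. Jensen's inequality gives $\|T\|_p\le1$, so the event $\mathcal E=\{T\le u^{-1/p}\}$ has probability at least $1-u$. Given the doubled data, $S_1$ and $S_2$ both have mean $S_0$. On $\mathcal E$, the conditional variance of $S_1$ is at most $w^2$, and that of $S_2$ is at most $6w^2$ by (\ref{eq:thin}). That of $S_1-S_2$ is therefore at most $12w^2$.

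If $S_1>t$, then $S_1-S_2>t$ or $S_2>0$. Chebyshev's inequality and (\ref{eq:joint}) with $y=0$ give
$$
P(S_1>t)\le12w^2/t^2+u+\tfrac12P(S_1>t)+2u .
$$
Hence $P(S_1>t)\le1/24+6u$ for $t\ge24w$.

For such $t$, on $\mathcal E\cap\{S_0>2t\}$, the conditional probability that both $S_1$ and $S_2$ exceed $t$ is at least $1-7w^2/t^2\ge1/2$. Using (\ref{eq:joint}) with $y=t$, and $G\le1/2$, we obtain
$$
\tfrac12\{P(S_0>2t)-u\}\le(1/24+6u)\,G(t/3)+2u\le G(t/3)/24+5u .
$$
Thus $G(2t)\le G(t/3)/12+11u$ whenever $24w(u)\le t$.

Let $F(t)$ be the Lebesgue measure of $\{u\in(0,1):24w(u)>t\}$. The function $w$ is nonincreasing, so we may let $u$ decrease to $F(t)$. This gives
\begin{equation}\label{eq:rec}
G(2t)\le G(t/3)/12+11F(t)\qquad(t>0),
\end{equation}
which is trivial when $F(t)=1$.

\subsection{Proof of the three statements}

Put $\mathcal I(y)=\int_y^\infty G(t)\,dt$. Integrating (\ref{eq:rec}) gives
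\begin{equation}\label{eq:int}
\tfrac12\mathcal I(2y)\le\tfrac14\mathcal I(y/3)+11\int_y^\infty F(t)\,dt .
\end{equation}
By Jensen's inequality and symmetry,
$$
E(|S|-2y)_+\le E(|S-S'|-2y)_+\le4\,\mathcal I(y).
$$
By (\ref{eq:integral}), $\int_0^\infty F=24\int_0^1w\le48\Lambda_n$. Taking $y=0$ in these displays proves (a).

Let $\bar F\ge F$ be defined with $V$ in place of $V_n$. It depends on neither $n$ nor the family, and it is integrable if $\Lambda<\infty$. In that case, take suprema in (\ref{eq:int}) over $n$ and the families, and let $y\to\infty$. The limit $\mathcal I_\infty$ of $\sup\mathcal I(y)$ is finite and satisfies $\mathcal I_\infty/2\le\mathcal I_\infty/4$. It is therefore zero, which proves (b).

For (c), take $p=2$. We have $\bar F(t)\to0$, because $V(\rho(u))$ is finite for every $u$. By (\ref{eq:rec}), the limit of $\sup G(t)$ as $t\to\infty$ is at most one twelfth of itself, so it is zero. \qed

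\section{Auxiliary Lemmas}

Call $(X_i)_{i\in I_n}$ a \emph{local array} if $X_i$ is a function of $x_{B(i;2K)}$ with $EX_i=0$ and $\|X_i\|_p\le1$. For nonrandom $c_i$, write $c_i=\int_0^\infty\operatorname{sgn}(c_i)\mathbf 1\{|c_i|>y\}\,dy$ and apply Lemma \ref{lem:moment}(a) at each level $y$. If $\Lambda<\infty$, this gives
\begin{equation}\label{eq:layer}
E\Big|\sum_ic_iX_i\Big|\le C\int_0^\infty\#\{i:|c_i|>y\}^{1/2}\,dy .
\end{equation}

In the rest of this section, $(X_i)$ is a local array with $|X_i|\le M$, where $M\ge1$. For a radius $s$, put $B_i=B(i;s)$, $m=V(s)$, and
$$
W=n^{-1/2}\sum_iX_i,\qquad v(s)=n^{-1}\sum_i\sum_{j\in B_i}EX_iX_j .
$$
The constants $C$ do not depend on $s$ or $M$.

\begin{lem}\label{lem:square}
Suppose that $\Lambda<\infty$ and $M^2m\le\sqrt n$. For any nonrandom sets $H_i\subset B_i$,
$$
\sum_iE\Big(\sum_{j\in H_i}X_j\Big)^2\le Cnm .
$$
Consequently, $|v(s)|\le C\sqrt m$.
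\end{lem}

\begin{proof}
Put $T=\sum_i(\sum_{j\in H_i}X_j)^2$. Take independent random signs $\varsigma_i$, and let $c_j=\sum_{i:j\in H_i}\varsigma_i$. Each $c_j$ has at most $m$ terms, so $P(|c_j|>y)\le2e^{-y^2/(2m)}$. Khintchine's inequality, (\ref{eq:layer}) and Jensen's inequality give
$$
E\sqrt T\le CE\Big|\sum_jc_jX_j\Big|\le C\int_0^\infty\big(2ne^{-y^2/(2m)}\big)^{1/2}dy\le C\sqrt{nm}.
$$
Next, $T$ is a sum of at most $nm^2$ products $X_jX_k$, indexed by the triples $(i,j,k)$ with $j,k\in H_i$. Lemma \ref{lem:moment}(a) applies with $\kappa_1=2V(2K)$ and $\kappa_2=2V(2K)m^2$. It yields
$$
E|T-ET|\le CM^2m^2\sqrt n\le Cnm .
$$
The first claim follows from $\sqrt{ET}\le E\sqrt T+(E|T-ET|)^{1/2}$. The second follows by the Cauchy--Schwarz inequality.
\end{proof}

For $0<h\le m^{-1/2}$, apply the thinning to $I_n$ with the sets $B_i$ and $\lambda=h^2$. Thus $q=e^{-h^2m}$. Put $W_R=n^{-1/2}\sum_jR_jX_j$.

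\begin{lem}\label{lem:key}
Fix $t_0>0$ and write $v=v(s)$. For $|t|\le t_0$,
\begin{equation}\label{eq:key}
\Big|e^{thqv}Ee^{\ii(hW+tW_R)}-Ee^{\ii hW}Ee^{\ii tW_R}\Big|\le32\,\alpha(s-4K)+4e^{|thv|}\varepsilon_n ,
\end{equation}
where $\varepsilon_n$ does not depend on $t$ and has the following properties.
\begin{itemize}
\item[(a)] If $\Lambda<\infty$ and $M^2m\le\sqrt n$, then $\varepsilon_n\le CM^2/(h\sqrt n)$, with $C$ independent of $h$.
\item[(b)] If $s$, $h$ and $M$ are fixed, then $\varepsilon_n\to0$, whether or not $\Lambda$ is finite.
\end{itemize}
\end{lem}

\begin{proof}
Let $X^*$ be either $X$ or its independent copy $X'$. Put
$$
W^*=\frac1{\sqrt n}\sum_iX_i^*,\qquad Q=\frac1{h\sqrt n}\sum_i\eta_iX_i^*,\qquad Z_i=\sum_{j\in B_i}R_jX_j .
$$
For $u\in[0,1]$, let $\Psi(u)=EF_u$, where $F_u=\exp[\ii\{uQ+(1-u)hW^*+tW_R\}]$.

Increasing $\eta_i$ by one raises $Q$ by $X_i^*/(h\sqrt n)$ and lowers $W_R$ by $Z_i/\sqrt n$. The Poisson identity $E[\eta_if(\eta_i)]=h^2Ef(\eta_i+1)$ therefore gives
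$$
\frac{d\Psi}{du}=\ii E[(Q-hW^*)F_u]=\frac{\ii h}{\sqrt n}\sum_iE\big[X_i^*(e^{\ii\vartheta_i}-1)F_u\big],
\qquad \vartheta_i=\frac{uX_i^*/h-tZ_i}{\sqrt n}.
$$
Let $\widehat a=n^{-1}\sum_i(X_i^*)^2$ and $\widehat c=n^{-1}\sum_iX_i^*Z_i$, with means $a$ and $c$. Then $a\le1$. We have $c=qv$ if $X^*=X$, and $c=0$ if $X^*=X'$. Since $|e^{\ii\vartheta}-1-\ii\vartheta|\le\vartheta^2/2$ and $E|X_i^*|^3\le M$,
$$
\Big|\frac{d\Psi}{du}-(thc-ua)\Psi\Big|\le\varepsilon_n ,
$$
where $\varepsilon_n$ is the larger, over the two choices of $X^*$, of
\begin{equation}\label{eq:eps}
E|\widehat a-a|+t_0hE|\widehat c-c|+\frac M{h\sqrt n}+\frac{t_0^2Mh}{n^{3/2}}\sum_iEZ_i^2 .
\end{equation}
An integrating factor now gives
\begin{equation}\label{eq:ode}
|\Psi(1)-e^{thc-a/2}\Psi(0)|\le e^{|thv|}\varepsilon_n .
\end{equation}

The value $\Psi(0)$ is $Ee^{\ii(hW+tW_R)}$ if $X^*=X$, and $Ee^{\ii hW}Ee^{\ii tW_R}$ if $X^*=X'$. The two values of $\Psi(1)$ differ by the expected conditional covariance of $e^{\ii Q}$ and $e^{\ii tW_R}$ given the thinning, with $Q$ computed from $X$. Given the thinning, these variables depend on sets of units at distance more than $s-4K$. The difference is thus at most $16\alpha(s-4K)$. Subtracting the two versions of (\ref{eq:ode}) and multiplying by $e^{a/2}\le2$ proves (\ref{eq:key}).

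It remains to bound (\ref{eq:eps}). Lemma \ref{lem:moment}(a) gives $E|\widehat a-a|\le C\Lambda_nM^2/\sqrt n$. Write
$$
\widehat c=n^{-1}\sum_jR_jX_j\sum_{i\in B_j}X_i^* ,
$$
and let $\bar c$ be its conditional mean given $(X,X^*)$, obtained by replacing $R_j$ with $q$. By (\ref{eq:thin}) and $1+h^2m^2\le2m$,
\begin{equation}\label{eq:cvar}
E(\widehat c-\bar c)^2\le\frac{2mM^2}{n^2}\sum_jE\Big(\sum_{i\in B_j}X_i\Big)^2 .
\end{equation}
Moreover, $E|\bar c-c|\le C\Lambda_nM^2m/\sqrt n$. For $X^*=X$, this is Lemma \ref{lem:moment}(a) for at most $nm$ pairs, with $\kappa_1=2V(2K)$ and $\kappa_2=2V(2K)m$. For $X^*=X'$, it is the same lemma for $n$ terms bounded by $M^2m$, applied conditionally on $X'$.

In case (a), Lemma \ref{lem:square} bounds the sum in (\ref{eq:cvar}) by $Cnm$. Applied conditionally on the thinning, it also gives $\sum_iEZ_i^2\le Cnm$. Hence
$$
\varepsilon_n\le CM^2(1+hm+1/h)/\sqrt n .
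$$
Both $1$ and $hm$ are at most $1/h$, which proves (a). In case (b), both sums are at most $nM^2m^2$, and $\Lambda_n/\sqrt n\to0$. Every term of (\ref{eq:eps}) then tends to zero.
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem \ref{thm:rate}}

By (\ref{eq:spec}), $E\widehat\tau=\tau$. Apply Lemma \ref{lem:moment}(a) to the $\phi_i$ with $\kappa_1=\kappa_2=V(2K)$. If $\alpha\le CV^{-\gamma}$, then $\alpha(\rho(u))>u$ implies $V(\rho(u))\le Cu^{-1/\gamma}$. By (\ref{eq:integral}),
$$
\Lambda_n\le C\int_0^1u^{-1/p}\min\{u^{-1/(2\gamma)},\sqrt n\}\,du .
$$
Splitting the integral at $u=n^{-\gamma}$ gives the stated rates. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

\noindent\textbf{Step 1: Linearization.}
By Lemma \ref{lem:moment}(a), the averages of $\phi_i$, $g_i$ and their first derivatives are within $O_p(n^{-1/2})$ of their means along any nonrandom sequence of parameters. The derivative bounds and compactness make the convergence of $\bar g=n^{-1}\sum_ig_i$ uniform in $\beta$. Assumption \ref{as:model}(iii) then gives $\widehat\beta-\beta_n=o_p(1)$. Taylor expansion yields
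$$
0=\bar g(\beta_n)+\{J_n+o_p(1)\}(\widehat\beta-\beta_n),
$$
so $\widehat\beta-\beta_n=-J_n^{-1}\bar g(\beta_n)+o_p(n^{-1/2})=O_p(n^{-1/2})$. The sample versions of $J_n$ and $\Gamma_n$ therefore have error $O_p(n^{-1/2})$. Expanding $\widehat\tau$ and $\widehat\xi_i$, and using $n^{-1}\sum_iE\xi_i=\tau$, we obtain
\begin{equation}\label{eq:lin}
\sqrt n(\widehat\tau-\tau)=W_n+o_p(1),\qquad \sum_i(\widehat\xi_i-\xi_i)^2=O_p(1).
\end{equation}

\noindent\textbf{Step 2: Truncation.}
Rescale so that $X_i^0=\xi_i-E\xi_i$ satisfies $\|X_i^0\|_p\le1/2$. Put $M=2n^{1/(2p)}$, and let $X_i$ be $X_i^0\mathbf 1\{|X_i^0|\le M/2\}$ minus its mean. Both $(X_i)$ and $(X_i^0-X_i)$ are local arrays, and $|X_i|\le M$. For $p=\infty$, we have $X_i=X_i^0$. For finite $p$, the moment bound gives
\begin{equation}\label{eq:trunc}
\max_i\|X_i^0-X_i\|_2\to0,\qquad \max_i\|X_i^0-X_i\|_{p/(p-1)}\le CM^{2-p}\le Cn^{1/p-1/2}.
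\end{equation}
Let $W=n^{-1/2}\sum_iX_i$. The difference between $W_n-W$ and an independent copy tends to zero in probability, by Lemma \ref{lem:moment}(c) and (\ref{eq:trunc}). It is uniformly integrable by Lemma \ref{lem:moment}(b). Jensen's inequality then gives $E|W_n-W|\to0$.

\medskip\noindent\textbf{Step 3: The characteristic function.}
Take any integers $s=s_n\to\infty$ with $m=V(s)=o(n^{1/2-1/p})$. Such sequences exist, and they satisfy $M^2m=o(\sqrt n)$. Since $\Lambda<\infty$,
$$
\alpha(s)\sqrt{V(s)}\le\int_0^{\alpha(s)}\sqrt{V(\rho(u))}\,du\to0 .
$$
The same holds at $s-4K$, and $V(s)\le V(4K)V(s-4K)$. Hence $\alpha(s-4K)\sqrt m\to0$. We can therefore choose $h=h_n$, with $h\sqrt m\to0$ slowly enough that
$$
\alpha(s-4K)/h\to0,\qquad M^2/(h^2\sqrt n)\to0 .
$$
Then $h\to0$ and $q\to1$. With $v=v(s)$, Lemma \ref{lem:square} gives $hv\to0$. Also, (\ref{eq:layer}) gives $E|W-W_R|\le C\sqrt{1-q}\to0$.

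Let $\varphi(t)=Ee^{\ii tW}$. Divide (\ref{eq:key}) by $h$ and use Lemma \ref{lem:key}(a). Uniformly for bounded $t$,
\begin{equation}\label{eq:split}
\frac{e^{thqv}-1}{h}\,Ee^{\ii(hW+tW_R)}+E\Big[\frac{e^{\ii hW}-\varphi(h)}{h}\,e^{\ii tW_R}\Big]\to0 .
\end{equation}
The first term equals $tv\{\varphi(t)+o(1)\}$. For the second, the uniform integrability of $W$ gives
$$
E\Big|\frac{e^{\ii hW}-1}{h}-\ii W\Big|\le E\min(hW^2,2|W|)\to0,
\qquad E\big[|W|\,|e^{\ii tW_R}-e^{\ii tW}|\big]\to0 .
$$
Since $EW=0$, the first of these also shows that $\{\varphi(h)-1\}/h\to0$. The second term of (\ref{eq:split}) is thus $d\varphi/dt+o(1)$.

By Lemma \ref{lem:moment}(a), $|d\varphi/dt|\le E|W|\le C$. At $t=1/(2C)$ we have $|\varphi(t)|\ge1/2$, so (\ref{eq:split}) shows that $v$ is bounded. It follows that $d\varphi/dt+tv\varphi\to0$ uniformly for bounded $t$. Multiplying by $e^{vt^2/2}$ and integrating gives $\varphi(t)-e^{-vt^2/2}\to0$.

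Consider any subsequence along which $v\to v_\infty$. Since $|\varphi|\le1$, we have $v_\infty\ge0$, and $W\to N(0,v_\infty)$ in distribution. Uniform integrability and Step 2 give $\sigma_n^2\to v_\infty$. With (\ref{eq:lin}), this proves the boundedness of $\sigma_n$ and the normal approximation. It also proves that
\begin{equation}\label{eq:allbands}
v(s_n)-\sigma_n^2\to0\quad\text{whenever } s_n\to\infty\text{ and }V(s_n)=o(n^{1/2-1/p}).
\end{equation}

\noindent\textbf{Step 4: The variance.}
By H\"older's inequality and (\ref{eq:trunc}), replacing $X$ by $X^0$ changes $v(s_n)$ by $O(V(s_n)n^{1/p-1/2})=o(1)$. Let $\chi$ be an integer variable with $P(\chi\ge s)=\alpha(s)^{1-2/p}$. The additional hypothesis says that $EV(\chi)<\infty$. The pairs at distance more than $s_n$ contribute to $\Var(W_n)$ at most
$$
C\max_i\sum_{j\notin B(i;s_n)}P\{\chi\ge l_A(i,j)-4K\}\le CV(4K)\,E\big[V(\chi)\mathbf 1\{\chi>s_n-4K\}\big]\to0 .
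$$
The last claim now follows from (\ref{eq:allbands}). \qed

\subsection{Proof of Theorem \ref{thm:hac}}

Keep the notation above, with $m=V(b_n)$. The matrices $\Omega$ and $\Omega^+$ have operator norm at most $Cm$. The entries of $\delta$ are bounded. By (\ref{eq:lin}), the vector $\widehat u-X^0-\delta$ has Euclidean norm $O_p(1)$. Replacing $\widehat u$ by $X^0+\delta$ therefore changes either estimator by $O_p(m/\sqrt n)=o_p(1)$.

(a) By H\"older's inequality and (\ref{eq:trunc}), replacing $X^0$ by $X$ in $n^{-1}(X^0+\delta)^\top\Omega(X^0+\delta)$ costs $O(mn^{1/p-1/2})=o(1)$ in $L^1$. The resulting quadratic form is a sum over at most $nm$ pairs. By Lemma \ref{lem:moment}(a), it is within $CM^2m/\sqrt n=o(1)$ of its mean in $L^1$. Summation by parts shows that this mean is
$$
\mathcal H_n+\sum_{s=0}^{b_n}\Big\{\omega\Big(\frac s{b_n}\Big)-\omega\Big(\frac{s+1}{b_n}\Big)\Big\}v(s).
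$$
The weights add to one and have bounded absolute sum. For fixed $s$, the weight tends to zero and $|v(s)|\le V(s)$. Choose $s_n\to\infty$ so slowly that the weighted sum of $v(s)-\sigma_n^2$ over $s<s_n$ tends to zero. Applying (\ref{eq:allbands}) to a maximizing radius gives $\max_{s_n\le s\le b_n}|v(s)-\sigma_n^2|\to0$. This proves (a).

(b) Both $\Omega^+$ and $\Omega^+-\Omega$ are positive semidefinite. With $c=\Omega^+\delta$, this gives
$$
(X^0+\delta)^\top\Omega^+(X^0+\delta)\ge(X^0)^\top\Omega X^0+2c^\top X^0 .
$$
The argument for (a), with $\delta=0$, shows that $n^{-1}(X^0)^\top\Omega X^0=\sigma_n^2+o_p(1)$. Let $c_{(k)}$ be the $k$th largest of the $|c_i|$. The integral in (\ref{eq:layer}) equals
$$
\sum_kc_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le|c|\sqrt{1+\log n}\le Cm\sqrt{n(1+\log n)} .
$$
Hence $n^{-1}E|c^\top X^0|\to0$. \qed

\subsection{Proof of Theorem \ref{thm:median}}

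Rescale so that $X_i=\phi_i-E\phi_i$ is a local array. Put $W=n^{-1/2}\sum_iX_i$ and $\nu=\sqrt n(\nu_n-\tau)$, which is a median of $W$. Tightness follows from Lemma \ref{lem:moment}(c) and the symmetrization inequality $P(|W-\nu|>t)\le2P(|W-W'|>t)$. Pass to a subsequence along which $W-\nu$ converges in distribution, and let $\varphi$ be the characteristic function of the limit. Zero is a median of the limit, so it suffices to prove that the limit is normal.

\medskip\noindent\textbf{Case 1: The $X_i$ are uniformly bounded.}
By (\ref{eq:liminf}) and $V(s+4K)\le V(4K)V(s)$, there are $s_k\to\infty$ and $h_k\to0$ with $h_k^2V(s_k)\le1$ and $\alpha(s_k-4K)=o(h_k)$. Fix $k$, use the corresponding thinning, and put
$$
\Xi=W_R-q_kW=n^{-1/2}\sum_j(R_j-q_k)X_j .
$$
Given the data, the summands are uniformly bounded and have a dependency graph of bounded degree. For such a sum of $n$ terms, the cumulant of each fixed order is $O(n)$, with a constant depending only on the order, the bound and the degree \citep{Janson}. By the method of moments,
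$$
E[e^{\ii t\Xi}\mid x]-e^{-t^2\widehat w/2}\to0
$$
uniformly in the data, where $\widehat w=n^{-1}\sum_{i,j}\Cov(R_i,R_j)X_iX_j$. Lemma \ref{lem:moment}(a) and $\Lambda_n=o(\sqrt n)$ give $\widehat w-E\widehat w=o_p(1)$. By a diagonal argument, we may assume that $E\widehat w\to w_k$ and $v(s_k)\to v_k$ for every $k$.

The sequence $w_k$ is bounded. To see this, compute $\Xi'$ from $X'$ with the same thinning. The cross term in the conditional variance of $\Xi-\Xi'$ is $o_p(1)$, by Lemma \ref{lem:moment}(a) applied given $X'$. The preceding argument then gives $\Xi-\Xi'\to N(0,2w_k)$ in distribution. Lemma \ref{lem:moment}(c), applied given the thinning, shows that these variables are tight uniformly in $n$ and $k$.

Now multiply the difference in (\ref{eq:key}) by $e^{-\ii(h_k+tq_k)\nu}$, and let $n\to\infty$ using Lemma \ref{lem:key}(b). Put $\theta=tq_k$. Since $q_k\ge1/e$ and $w_k$ is bounded, uniformly for $|\theta|\le1$,
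$$
\big|e^{\theta h_kv_k}\varphi(\theta+h_k)-\varphi(h_k)\varphi(\theta)\big|\le32e^{t^2w_k/2}\alpha(s_k-4K)=o(h_k).
$$
Near zero we have $|\varphi-1|<1/2$, so the principal logarithm $f=\log\varphi$ has imaginary part in $(-\pi/6,\pi/6)$. We may therefore take logarithms. Uniformly for $\theta$ near zero,
$$
\frac{f(\theta+h_k)-f(\theta)}{h_k}=\frac{f(h_k)}{h_k}-\theta v_k+o(1).
$$
The left side converges to $df/d\theta$ in the sense of distributions. The right side is affine in $\theta$ up to a uniformly small error. The third distributional derivative of $f$ thus vanishes, and $f$ is a quadratic polynomial near zero. The limit law then has moments of all orders, and its cumulants of order three and higher vanish. It is normal.

\medskip\noindent\textbf{Case 2: General $X_i$.}
Truncate at a fixed level $M$, recenter, and write $W=W^{(M)}+\widetilde W^{(M)}$. The summands of $\widetilde W^{(M)}$ have $L^2$ norm $O(M^{1-p/2})$. By Lemma \ref{lem:moment}(c), $\widetilde W^{(M)}$ minus its median tends to zero in probability as $M\to\infty$, uniformly in $n$. By Case 1, $W^{(M)}$ minus its median has a normal limit along a further subsequence. The difference between $\nu$ and the sum of these two medians is bounded, because all three centered sequences are tight. The limit law of $W-\nu$ is therefore a weak limit of normal laws, and so it is normal. \qed

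\subsection{Proof of Theorem \ref{thm:sharp}}

Let the treatments be independent fair coins, independent of $(\epsilon_j)_{j\in I_n}$. Set
$$
Y_{1j}=0,\qquad y_{2j}(\boldsymbol d)=\epsilon_j\sum_{k\in N_j^+}(d_k-1/2).
$$
Assumptions \ref{as:trend}--\ref{as:local} hold with $K=1$, and $\tau_{\rm dir}=\tau_{\rm ind}=n^{-1}\sum_jE\epsilon_j$. The IPW summand is $\phi_{ij}=4(D_i-1/2)Y_{2j}$. Assumption \ref{as:model} holds whenever $\|\epsilon_j\|_p$ is bounded.

\medskip
(a) Let $\varsigma_j$ be independent random signs. Under $P_{0n}$, put $\epsilon_j=\varsigma_j$. Under $P_{1n}$, put $\epsilon_j=\varsigma_j+a_n^{-1/p}\Theta$, where $\Theta$ is an independent Bernoulli variable with mean $a_n$. In both cases $\|\epsilon_j\|_p\le2$.

The $x_j$ are independent given $\Theta$. Events on disjoint sets of units therefore have covariance at most $a_n(1-a_n)$ in absolute value. No two nonempty sets are farther apart than the diameter, so Assumption \ref{as:mix} holds.

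The two effects are $0$ and $a_n^{1-1/p}$. The total variation distance between the laws is at most $a_n$. The events that $T_n$ is at distance less than $a_n^{1-1/p}/2$ from each of the two effects are disjoint. The two error probabilities thus add to at least $1-a_n$, which proves the first claim.

Bounded degree forces the diameter to diverge, so $a_n\to0$. Hence $\sqrt nT_n$ has the same limit laws under both sequences. Suppose that $\sqrt n\,a_n^{1-1/p}\to c\in(0,\infty]$ along a subsequence. A centered normal limit under $P_{0n}$ then makes $\sqrt n(T_n-\tau)$ under $P_{1n}$ either diverge or converge to a normal law with mean $-c$. This proves the second claim. Conditioning on $\Theta$ also gives the variance bound stated after the theorem.

\medskip
(b) Since (\ref{eq:liminf}) fails, $\alpha(s)\ge c_0V(s)^{-1/2}$ for some $c_0>0$ and all $s$. Fix $c\in(0,1)$ with $c^2\sqrt L\le c_0$. Let $\Theta$ be a random sign. Given $\Theta$, let the $\epsilon_j\in\{-1,1\}$ be independent with mean $c\Theta/\sqrt n$.

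The two conditional laws of $x_H$ have Hellinger affinity $(1-c^2/n)^{|H|/2}$. Their total variation distance is therefore at most $c\sqrt{|H|/n}$. By conditional independence, events on disjoint sets $H$ and $H'$ have covariance at most $c^2\sqrt{|H||H'|}/(4n)$ in absolute value.

Suppose that $l_A(H,H')\ge s\ge1$. We use the Chebyshev polynomial argument of \citet{LPS}. Let $\mathcal T$ be the Chebyshev polynomial of degree $s-1$, with its argument rescaled so that $|\mathcal T|\le1$ on $[-2\sqrt{L-1},2\sqrt{L-1}]$. Then $\mathcal T(L)\ge(L-1)^{(s-1)/2}/2$. Separating the constant eigenvector gives
$$
0=\mathbf 1_H^\top\mathcal T(A)\mathbf 1_{H'}\ge\mathcal T(L)\frac{|H||H'|}{n}-\sqrt{|H||H'|}.
$$
Since $V(s)\le3(L-1)^s$, the covariance is at most
$$
\tfrac12c^2(L-1)^{-(s-1)/2}\le c^2\sqrt L\,V(s)^{-1/2}\le\alpha(s).
$$
Assumption \ref{as:mix} thus holds.

Given $\Theta$, the $x_j$ are independent and $\sqrt n\,\widehat\tau$ has mean $c\Theta$. Theorem \ref{thm:clt} applies to each conditional law. By sign symmetry, the scale $\sigma_n$ is the same for both. Every limit law of $\sqrt n\,\widehat\tau$ therefore has a characteristic function of the form $\cos(ct)e^{-\sigma^2t^2/2}$. This function has real zeros, so no translate of the law is normal. \qed

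\section{Proof of (\ref{eq:sar})}

The covariance matrix of $U$ is $\Sigma=f(A)$, where $f(y)=(1-\varrho y/L)^{-2}$. Its eigenvalues lie in $[1/4,(1-\varrho)^{-2}]$. Since the girth diverges, $V(s)\asymp(L-1)^s$. It therefore suffices to show that $\alpha(s)=r^{-s+o(s)}$.

The rational function $\{f(y)-f(L)\}/(y-L)$ has its only pole at $L/\varrho$. This point lies on the Bernstein ellipse of parameter $r$ around $[-2\sqrt{L-1},2\sqrt{L-1}]$. By Bernstein's approximation theorem, some polynomial $f_s$ of degree at most $s-2$ approximates the function on that interval within $r^{-s+o(s)}$. The matrix $f(L)I+(A-LI)f_s(A)$ is then within $r^{-s+o(s)}$ of $\Sigma$ in operator norm, and its entries vanish at distances $s$ and beyond. Linear forms of $U$ on sets at distance at least $s$ thus have correlation at most $r^{-s+o(s)}$. For Gaussian vectors, the strong mixing coefficient is at most the largest such correlation \citep{KR}.

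For the lower bound, put $\theta=1/(r\sqrt{L-1})$. This is the smaller root of $\theta=(\varrho/L)\{1+(L-1)\theta^2\}$. It is therefore the total weight of first-passage walks between adjacent vertices of the $L$-regular tree, with weight $\varrho/L$ per step. Lifting walks to this tree gives
$$
\Sigma_{ij}\ge\big[(I-\varrho A/L)^{-1}\big]_{ij}\ge\theta^{\,l_A(i,j)}.
$$
For large $n$, at least $(L-1)^s$ units lie at distance exactly $s$ from $i$. The correlation between $U_i$ and the sum of $U_j$ over these units is at least
$$
(1-\varrho)^2(L-1)^{s/2}\theta^s=(1-\varrho)^2r^{-s}.
$$
For centered jointly normal variables with correlation $c\ge0$, the events that they are positive have covariance $\arcsin(c)/(2\pi)\ge c/(2\pi)$. Hence $\alpha(s)\ge(1-\varrho)^2r^{-s}/(2\pi)$. \qed

\end{document}
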